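\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm,enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\SoftMax}{SoftMax}
\DeclareMathOperator{\SoftPlus}{SoftPlus}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{Cubic splines are not all you need}
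\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lai, Lim, and Liu observed that a ReLU-transformer is a composition of cubic splines, and that the Pierce--Birkhoff conjecture would make every spline a transformer. The conjecture has since been disproved. We ask whether the fault lies with attention: Would other cubic splines, or finitely many further spline modules, generate all splines under composition? They would not. For every $k \ge 1$ there is a spline of degree $k+1$ that is not a composition of splines of degree $k$. For every $n \ge 8$ there is a spline of $n$ variables that is not a composition of splines of fewer variables, which answers the spline analogue of Hilbert's thirteenth problem in these dimensions. The examples are piecewise quadratic, and both statements remain true if the compositions may also use arbitrary $C^3$-functions such as SoftMax. We also determine what composition does produce: For $k \ge 2$, the compositions of degree-$k$ splines are exactly the piecewise quadratic splines on degree-$k$ partitions, evaluated on a Veronese map.
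\end{abstract}
\maketitle

A transformer \cite{V} builds a complicated function by composing a few kinds of simple ones. Lai, Lim, and Liu \cite{LLY} identified the simple ones: With $\ReLU$ activation, they are splines of degree at most three. Here, as in their article, a spline is a continuous function that is polynomial on each cell of a semialgebraic partition. We call these polynomials its \emph{pieces}, and the polynomials whose signs define the cells its \emph{walls}. A spline has degree $k$ if all its pieces and walls have degree at most $k$. They also showed that the Pierce--Birkhoff conjecture \cite{BP} is equivalent to the statement that every spline is a $\ReLU$-encoder. Under the conjecture, then, every spline $F$ factors as
\begin{equation}\label{eq:chain}
F = F_1 \circ F_2 \circ \dots \circ F_N
\end{equation}
into attention modules and neural networks.

Lai and Lim \cite{LL} went on to prove the conjecture for splines with linear walls, and Lai, Lim, and Ren \cite{LLR} disproved it in general. So some splines are not transformers. But this only shows that one particular supply of factors is inadequate. Attention is a very special cubic spline, and one might hope to recover \eqref{eq:chain} by admitting all cubic splines, or by adopting the counterexample of \cite{LLR} as an additional module. This is the question of our article.
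\begin{quote}
\emph{Is every spline a composition of cubic splines? Is there any bound, on the degree or on the number of variables, such that the splines within that bound generate all the others?}
\end{quote}
We will show that there is no such bound. Let $\CC_k$ be the class of compositions of splines whose walls have degree at most $k$. Then
\begin{equation}\label{eq:tower}
\{\ReLU\text{-encoders}\} = \CC_1 \subsetneq \CC_2 \subsetneq \CC_3 \subsetneq \cdots, \qquad \bigcup_{k \ge 1} \CC_k = \{\text{splines}\},
\end{equation}
and in particular there is a quartic spline that is not a composition of cubic ones (Theorem~\ref{thm:degree}). Likewise, for every $n \ge 8$ there is a spline of $n$ variables that is not a composition of splines of $n-1$ variables, whatever their degrees (Corollary~\ref{cor:hilbert}). Neither conclusion changes if we also admit all $C^3$-functions as factors. Hence $\SoftMax$, $\SoftPlus$, and the usual regularized layer normalization do not help.

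There is a positive result too. By \cite[Lemma~3.5]{LLY}, the Pierce--Birkhoff conjecture says that every spline has the form $\ell \circ v_s$, where $v_s$ is a Veronese map and $\ell$ is a spline with linear pieces. This becomes true once ``linear'' is replaced by ``quadratic.'' More precisely, for $k \ge 2$ the class $\CC_k$ consists of the functions $q \circ v_s$ where $q$ has quadratic pieces and walls of degree at most $k$ (Theorem~\ref{thm:normal}).

\subsection{Understanding splines via compositions}

Hilbert's thirteenth problem \cite{H} concerns whether functions of many variables are compositions of functions of fewer. For continuous functions they always are, by the theorem of Kolmogorov and Arnold \cite{K,A}. For analytic functions, and for functions of a fixed finite smoothness, they are not \cite{H,Vi}. These negative results are proved by counting Taylor coefficients or comparable measures of size. For splines there is no evident quantity to count, since all polynomials, and by \cite{LL} all splines on hyperplane partitions, are compositions of bivariate splines.

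The closest earlier result is \cite{LLR}. Since the Pierce--Birkhoff conjecture holds for linear walls \cite{LL} and in two variables \cite{Ma}, it says that neither the splines with linear walls nor the bivariate splines generate everything. We know of no previous result for walls of degree two or for factors of three variables. The example written out in \cite{LLR} has $30$ variables and a wall of degree five; the authors also report examples in as few as five variables.

Our examples follow the design of theirs. They take two symmetric $5 \times 5$ matrices, measure the diagonal dominance of the product, and switch this quantity on or off by the sign of a determinant. They then scale toward the origin and compare two perturbations on which the product is the same multiple of the identity. We do this with an indefinite Gram matrix of arbitrary size. The idea of testing a spline on a pair of infinitesimally close points goes back to Madden \cite{M}. What we add is that the failure to tell two such points apart is inherited through \emph{arbitrary} splines of low degree (Lemma~\ref{lem:walls}) or of few variables (Lemma~\ref{lem:few}). These factors may themselves violate the Pierce--Birkhoff conjecture, so no max--min formula is available for them.

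\section{Mathematical description of compositions}

\subsection{Notations}

We write $a^+ = \max(a,0)$, $\|\cdot\|$ for the Euclidean or Frobenius norm, $\sigma_1 \ge \sigma_2 \ge \cdots$ for singular values, and $DF(x)$ for the derivative of $F$ at $x$. As in \cite{LLY}, $(Y,Z)$ is the matrix with $Y$ stacked above $Z$. A \emph{form} is a homogeneous polynomial. The Veronese map $v_s$ lists all monomials of degree at most $s$.

\subsection{Splines}

Polynomials $\pi_1,\dots,\pi_b$ on $\R^d$ partition it into \emph{cells}, the nonempty sets on which $(\sgn \pi_1,\dots,\sgn \pi_b)$ takes a given value in $\{-1,0,1\}^b$.

\begin{definition}[Spline]
A continuous function $g : \R^d \to \R$ is a \emph{spline} with \emph{walls} $\pi_1,\dots,\pi_b$ if on each cell it agrees with a polynomial, its \emph{piece} on that cell. It has \emph{degree} $k$ if the walls and pieces can be chosen to have degree at most $k$.
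\end{definition}

This is the definition in \cite{LLY}; these functions are called semialgebraic splines in \cite{LL,LLR}. We fix walls and pieces for each spline, with no wall identically zero. ``Quadratic pieces'' means pieces of degree at most two.

On a line segment, a spline is continuous and piecewise polynomial with finitely many breakpoints. So on any closed ball $B$,
\begin{equation}\label{eq:lip}
|g(y) - g(y')| \le \max_{\xi} \max_{B} \|\nabla \xi\| \cdot \|y - y'\|,
\end{equation}
where $\xi$ runs over the pieces. This Lipschitz constant grows at most polynomially with the radius of $B$.

We will construct splines by multiplying a continuous function by a sign or an indicator. Such a product is continuous if the second factor is locally constant wherever the first is nonzero.

\subsection{Compositions}

\begin{definition}[Composition]\label{def:comp}
Let $\mathcal{G}$ be a family of functions $g : \R^d \to \R$, where $d$ may vary. A function $f : \R^n \to \R$ is a \emph{composition} of members of $\mathcal{G}$ if there is a sequence $\varphi_1,\dots,\varphi_N = f$ in which $\varphi_1,\dots,\varphi_n$ are the coordinate functions and every later term has the form
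\[
\varphi_i = g_i(\varphi_{j_1},\dots,\varphi_{j_d}), \qquad g_i \in \mathcal{G}, \quad j_1,\dots,j_d < i.
\]
\end{definition}

Vector- and matrix-valued maps are treated coordinatewise. The definition thus covers \eqref{eq:chain}, with any depth and width, and with any pattern of heads and residual connections.

Recall that $\CC_k$ denotes the compositions of splines with walls of degree at most $k$, the pieces being unrestricted. It contains all polynomials, and it consists of splines by \cite[Lemma~3.2]{LLY}. A function is \emph{max-definable} if it is a composition of constants, sums, products, and maxima. Every spline with linear walls is max-definable \cite[Theorem~3.4]{LL}, and every max-definable function is a $\ReLU$-encoder \cite[Theorem~3.8]{LLY}. As an encoder is visibly in $\CC_1$, we obtain the first equality in \eqref{eq:tower}.

\section{Orientation splines}

\subsection{Definition}

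Fix $p \ge 3$. Let $\MM = \R^{(2p-1) \times p}$, and write its elements as $X = (Y,Z)$ with $Y \in \R^{p \times p}$ and $Z \in \R^{(p-1) \times p}$. With $S = \diag(I_p, -I_{p-1})$, put
\[
G(X) = X^\tp S X = Y^\tp Y - Z^\tp Z.
\]
This is the score matrix $K(X)^\tp Q(X)$ of an attention head on $p$ tokens with $K(X) = SX$ and $Q(X) = X$. For a symmetric matrix $H$, let
\[
\lambda(H) = \min_i \Bigl( H_{ii} - \sum_{j \ne i} |H_{ij}| \Bigr).
\]
By Gershgorin's theorem, $\lambda(H)$ is at most the least eigenvalue of $H$. Therefore
\begin{equation}\label{eq:gersh}
\lambda(G(X)) \le \sigma_p(Y)^2.
\end{equation}

\begin{definition}[Orientation spline]
The \emph{orientation spline} $\omega_p : \MM \to \R$ is
\[
\omega_p(X) = \lambda(G(X))^+ \sgn \det Y.
\]
\end{definition}

By \eqref{eq:gersh}, $\det Y \ne 0$ wherever the first factor is nonzero. So $\omega_p$ is continuous. It is a spline with quadratic pieces, and its walls are $\det Y$ and finitely many quadratic forms.

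\subsection{Null cone}

Everything will take place near the set
\[
R = \{ X \in \MM : G(X) = 0,\ \rank Z = p-1 \}.
\]
It contains the point $x_*$ with $Y = \diag(1,\dots,1,0)$ and $Z = [I_{p-1}, 0]$. Let $c(X) \in \R^p$ be the vector of signed maximal minors of $Z$. For $X \in R$ it spans $\ker Z = \ker Y = \ker X$.

Put $m = p(p+1)/2$ and $t = G_{11}$. Let $G_0$ be the list of the $m-1$ forms $G_{ij}$ with $i<j$ and $G_{ii} - t$ with $i \ge 2$, and let
\[
\Gamma = (G_0, \det Y) : \MM \to \R^m.
\]
Where $G_0 = 0$ we have $G = tI$, and hence
\begin{equation}\label{eq:det}
(\det Y)^2 = \det(Z^\tp Z + tI_p) = t \det(ZZ^\tp + tI_{p-1}).
\end{equation}

We need one result from commutative algebra, \cite[Theorem~1.3(1)(a),(c)]{HJPS}. Its first part is attributed there to Kraft and Schwarz.

\begin{theorem}[Hochster--Jeffries--Pandey--Singh]\label{thm:HJPS}
Let $X$ be a $d \times j$ matrix of indeterminates and let $\mathfrak{a} \subseteq \mathbb{C}[X]$ be generated by the entries of $X^\tp X$.
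\begin{enumerate}[label=\upshape{(\roman*)}, nosep]
\item If $2j \le d$, then $\mathfrak{a}$ is radical.
\item If $d$ is odd, then $\mathbb{C}[X]/\sqrt{\mathfrak{a}}$ is a Cohen--Macaulay integral domain.
\end{enumerate}
\end{theorem}

The substitution $Z \mapsto \sqrt{-1}\,Z$ shows that the theorem applies to $G$. In order to obtain examples in every dimension $n \ge 8$, we will restrict $\omega_p$ to a subspace $\LL$. A reader interested only in degrees may take $\LL = \MM$ and $\Sigma = R$ throughout.

\begin{lemma}[Linear sections]\label{lem:section}
Let $m + 2 \le n \le p(2p-1)$. There is an $n$-dimensional subspace $\LL \subseteq \MM$ for which the set
\[
\Sigma = \{ x \in R \cap \LL : D\Gamma(x)\LL = \R^m \}
\]
has the following properties.
\begin{enumerate}[label=\upshape{(\roman*)}, nosep]
\item\label{it:prime} All nonempty open subsets of $\Sigma$ have the same vanishing ideal $J$ in the ring of real polynomials on $\LL$, and $J$ is prime.
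\item\label{it:low} Every form in $J$ of degree less than $p$ lies in the ideal generated by the entries of $G|_\LL$.
\item\label{it:span} The matrices $c(x)c(x)^\tp$, $x \in \Sigma$, span all symmetric $p \times p$ matrices.
\item\label{it:nondeg} The quadratic form $\tr G$ is nondegenerate on $\LL$.
\end{enumerate}
If $\LL = \MM$, then $\Sigma = R$.
\end{lemma}

\begin{proof}
We first show that $D\Gamma(x)$ is onto at every $x = (Y,Z) \in R$. Let $c = c(x)$. As $E$ ranges over $\MM$, the product $x^\tp S E$ ranges over all matrices with columns in $c^\perp$. So $DG(x)E = x^\tp SE + E^\tp Sx$ ranges over all symmetric $H$ with $c^\tp Hc = 0$. This hyperplane does not contain $I$, so $DG_0(x)$ is onto. Now take $b \ne 0$ with $b^\tp Y = 0$, and let $E = (bc^\tp, 0)$. Then $DG(x)E = 0$. The derivative of $\det Y$ along $E$ is $c^\tp \adj(Y) b$, which is nonzero because $\adj(Y)$ is a nonzero multiple of $cb^\tp$. Thus $D\Gamma(x)$ is onto.

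Let $V$ be the complex zero set of $G$ and $\mathfrak{p}$ its vanishing ideal. By Theorem~\ref{thm:HJPS}(ii), $V$ is irreducible. By \eqref{eq:det}, $G$ and $\Gamma$ have the same zeros near any point of $R$, over $\R$ as well as over $\mathbb{C}$. So $V$ has codimension $m$, and $R$ is a real manifold of codimension $m$. The real points of a complex variety have real dimension at most its complex dimension, so $R$ is Zariski dense in $V$.

Since $V$ is invariant under scaling of individual columns, $\mathfrak{p}$ is spanned by polynomials that are homogeneous in each column. If such a polynomial has total degree less than $p$, then it omits a column. Setting that column to zero, we see that it vanishes on all $(2p-1) \times (p-1)$ matrices $X'$ with $X'^\tp S X' = 0$. By Theorem~\ref{thm:HJPS}(i) and the Nullstellensatz, it lies in the ideal generated by the entries of $G$. So $\mathfrak{p}$ agrees with that ideal in degrees less than $p$. In particular, $\mathfrak{p}$ contains no nonzero linear form, and $R$ spans $\MM$.

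Next we choose $x_0,\dots,x_m \in R$ such that
\begin{itemize}[nosep]
\item for each $i$, the $m$ vectors $D\Gamma(x_i)x_j$, $j \ne i$, are linearly independent;
\item the $m$ matrices $c(x_j)c(x_j)^\tp$, $j \ge 1$, are linearly independent.
\end{itemize}
Each of these $m+2$ conditions is the nonvanishing of a polynomial. Each can be met separately: those of the first kind because $R$ spans $\MM$, and the last because $R$ is invariant under right multiplication by $\operatorname{GL}_p(\R)$, so that every line in $\R^p$ occurs as a kernel. Since $R^{m+1}$ is Zariski dense in the irreducible variety $V^{m+1}$, they can all be met at once.

An $n$-dimensional subspace containing $x_0,\dots,x_m$ satisfies \ref{it:span}. By the implicit function theorem, so does every nearby subspace. These subspaces form a nonempty open subset of the real Grassmannian, which is Zariski dense in the complex Grassmannian. We may therefore impose finitely many nonempty Zariski open conditions on $\LL$ as well. One of them is \ref{it:nondeg}, since $\tr G$ is nondegenerate on $\MM$. By Bertini's theorem \cite[Chapter~I, \S6]{J}, we may also require the projective scheme $\mathbb{P}(V) \cap \mathbb{P}(\LL_{\mathbb{C}})$ to be reduced and irreducible of dimension $n - m - 1 \ge 1$.

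The equations of $\LL$ then form a regular sequence on the Cohen--Macaulay ring $\mathbb{C}[X]/\mathfrak{p}$. The quotient is again Cohen--Macaulay, so it has no embedded primes, and it is therefore a domain. In other words, the restriction of $\mathfrak{p}$ to $\LL_{\mathbb{C}}$ is a prime ideal of dimension $n-m$. Any nonempty open subset of $\Sigma$ is a real manifold of dimension $n-m$, so it is Zariski dense in the zero set of this ideal. Taking real parts gives \ref{it:prime} and \ref{it:low}.
\end{proof}

From now on we fix such an $\LL$. A statement holds for \emph{generic} $x \in \Sigma$ if there is a polynomial $F \notin J$ such that it holds whenever $x \in \Sigma$ and $F(x) \ne 0$. By \ref{it:prime}, finitely many such statements hold together for generic $x$, and thus at some point of every nonempty open subset of $\Sigma$.

\subsection{Twin inputs}

Let $x \in \Sigma$. The map
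\[
\bigl(G_0,\ \det Y \cdot \det(ZZ^\tp + tI)^{-1/2}\bigr)
\]
is smooth near $x$, and its restriction to $\LL$ is a submersion at $x$. So there is a smooth curve $x(\delta)$ in $\LL$, with $x(0) = x$, on which this map equals $(0,\delta)$. By \eqref{eq:det},
\begin{equation}\label{eq:curve}
G(x(\delta)) = \delta^2 I, \qquad \sgn \det Y(x(\delta)) = \sgn \delta.
\end{equation}
We fix one such curve for each $x$. For small $\delta > 0$, put
\[
r = \delta^p, \qquad h = r^2\delta^2 = \delta^{2p+2}, \qquad x^\pm = r\, x(\pm\delta).
\]
We call $x^+$ and $x^-$ the \emph{twins} at $x$; here the superscripts are only labels. They satisfy
\begin{equation}\label{eq:twins}
G(x^\pm) = hI, \qquad \omega_p(x^\pm) = \pm h.
\end{equation}
All asymptotic notation refers to $\delta \downarrow 0$ with $x$ fixed. Since $p \ge 3$,
\begin{equation}\label{eq:scales}
r = o(\delta^2), \qquad r^3 = o(h), \qquad \delta^{p^2} = o(h).
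\end{equation}

\begin{lemma}[Polynomials on twins]\label{lem:lead}
Let $P$ be a polynomial on $\LL$. For generic $x \in \Sigma$, either $P(x^\pm) = O(\delta^{p^2})$ for both signs, or
\[
P(x^\pm) = (a + o(1))\delta^\nu
\]
with $a \ne 0$ and $\nu < p^2$ independent of the sign.
\end{lemma}

\begin{proof}
Let $F$ be a form of degree $j < p$. We claim that $F = t^i H$ on $\{G_0 = 0\} \cap \LL$, where $2i \le j$ and $H$ is a form of degree $j - 2i$ that is either zero or outside $J$. If $F = 0$ or $F \notin J$, take $i = 0$. Otherwise Lemma~\ref{lem:section}\ref{it:low} gives $F = \sum_{a,b} F_{ab}G_{ab}$ with forms $F_{ab}$ of degree $j-2$. Then $F = t\sum_a F_{aa}$ on $\{G_0 = 0\} \cap \LL$, and the claim follows by induction on $j$.

Consequently $F(x^\pm) = \delta^{pj+2i} H(x(\pm\delta))$, where $pj \le pj + 2i < p(j+1)$. Apply this to each homogeneous component of $P$ of degree less than $p$. For generic $x$, every nonzero $H$ that arises has $H(x) \ne 0$. If there is such an $H$, the one belonging to the least $j$ gives the second alternative. If there is none, only components of degree at least $p$ contribute, and these are $O(r^p) = O(\delta^{p^2})$.
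\end{proof}

\section{Inequivalence of splines and compositions}

We will isolate a property that polynomials have, that $\omega_p$ lacks, and that survives composition with every factor under consideration.

\subsection{Compositions are blind}

\begin{definition}[Blind function]
A continuous function $\varphi : \LL \to \R$ is \emph{blind} if there is a finite set $\PP$ of polynomials on $\LL$ such that, for generic $x \in \Sigma$,
\[
\min_{P \in \PP} \max_{\pm} \bigl|\varphi(x^\pm) - P(x^\pm)\bigr| = o(h).
\]
\end{definition}

The minimizing polynomial may depend on $x$ and $\delta$, but it must serve for both twins.

\begin{lemma}[Orientation is not blind]\label{lem:sees}
Let $\Omega \subseteq \LL$ be an open cone that meets $\Sigma$. A function that agrees with $\omega_p$ at all points of $\Omega$ sufficiently near the origin is not blind.
\end{lemma}

\begin{proof}
Suppose it is blind, with finite set $\PP$. Choose $x \in \Omega \cap \Sigma$ at which the defining estimate holds and Lemma~\ref{lem:lead} applies to every $P \in \PP$. For small $\delta$ the twins lie in $\Omega$. By \eqref{eq:twins}, some $P \in \PP$ has $P(x^\pm) = \pm h + o(h)$ along a sequence $\delta \to 0$. The first alternative in Lemma~\ref{lem:lead} is then excluded by \eqref{eq:scales}, and the second because $P(x^+)$ and $P(x^-)$ have opposite signs.
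\end{proof}

The next two lemmas are the core of the article. For the first, we move the images of both twins by the same small vector and show that they land in the same cell.

\begin{lemma}[Walls of low degree]\label{lem:walls}
Let $g : \R^d \to \R$ be a spline with walls of degree at most $k$, where $2k < p$. Then $g \circ \Phi$ is blind for every polynomial map $\Phi : \LL \to \R^d$.
\end{lemma}

\begin{proof}
Let $\pi$ be a wall. For each multi-index $\beta$ with $|\beta| \le k$, define a polynomial on $\LL$ by
\[
T_\beta = \frac{t^{|\beta|}}{\beta!}\, (\partial^\beta \pi) \circ \Phi.
\]
Since $t(x^\pm) = h$, Taylor's formula gives
\[
\pi\bigl(\Phi(x^\pm) + ha\bigr) = \sum_\beta a^\beta\, T_\beta(x^\pm), \qquad a \in \R^d.
\]
Take $x$ generic, so that Lemma~\ref{lem:lead} applies to all $T_\beta$ for all walls. Some $T_\beta$ is a nonzero constant multiple of $t^{\deg \pi}$. Its order in $\delta$ on the twins is at most
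\[
(2p+2)k \le (p+1)(p-1) < p^2.
\]
So the second alternative in Lemma~\ref{lem:lead} occurs for at least one $\beta$. Let $\nu$ be the least exponent that occurs. For each fixed $a$ we obtain
\[
\pi\bigl(\Phi(x^\pm) + ha\bigr) = \bigl(A_\pi(a) + o(1)\bigr)\delta^\nu,
\]
where $A_\pi$ is a polynomial independent of the sign. It is not the zero polynomial, since distinct $\beta$ contribute distinct monomials.

Choose $a$ with $A_\pi(a) \ne 0$ for every wall $\pi$. For small $\delta$, the two points $\Phi(x^\pm) + ha$ lie in the same cell. Let $\xi$ be the piece of $g$ on that cell, and let $C$ be a Lipschitz constant for $g$ and all its pieces on the unit ball about $\Phi(0)$. Then for small $\delta$,
\[
\bigl|g(\Phi(x^\pm)) - \xi(\Phi(x^\pm))\bigr| \le 2C\|a\|h.
\]
Since $a$ may be chosen arbitrarily small, $g \circ \Phi$ is blind, with $\PP$ the set of all $\xi \circ \Phi$.
\end{proof}

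In the second lemma we know nothing about the walls. Instead we join the images of the twins by a path along which the active piece cannot change appreciably.

\begin{lemma}[Few variables]\label{lem:few}
Let $g : \R^d \to \R$ be a spline with $d < n = \dim \LL$. Then $g \circ \Phi$ is blind for every polynomial map $\Phi : \LL \to \R^d$.
\end{lemma}

\begin{proof}
After an affine change of coordinates in $\R^d$, we may write $\R^d = \R^{d'} \times \R^{d-d'}$, with coordinates $(y,z)$, so that near the origin
\[
\Phi(X) = \bigl( \ell(X) + O(\|X\|^2),\ Q(X) + O(\|X\|^3) \bigr).
\]
Here $\ell : \LL \to \R^{d'}$ is linear and onto, and $Q$ is a list of quadratic forms. As $d' < n$, there is a nonzero $v \in \LL$ with $\ell(v) = 0$. Let $W$ be the span of the entries of $G|_\LL$. By Lemma~\ref{lem:section}\ref{it:low}, $W$ is the space of quadratic forms in $J$.

\emph{Step 1: For generic $x$, no nonzero $w \in W$ has both $Dw(x) = 0$ and $Dw(v) = 0$.} Derivatives are taken on $\LL$. Since $\dim W \le m$ and $DG_0(x)$ has rank $m-1$ on $\LL$, the space $\{w \in W : Dw(x) = 0\}$ has dimension at most one. With $c = c(x)$, it contains $w_x(X) = (Xc)^\tp S (Xc)$, because $xc = 0$. By Lemma~\ref{lem:section}\ref{it:nondeg} there is $E \in \LL$ with $\tr(v^\tp SE) \ne 0$. By Lemma~\ref{lem:section}\ref{it:span}, the polynomial
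\[
x \mapsto Dw_x(v)E = 2\, c(x)^\tp v^\tp S E\, c(x)
\]
does not vanish identically on $\Sigma$. Wherever it is nonzero, $w_x$ spans the space above and $Dw_x(v) \ne 0$. This proves the assertion.

\emph{Step 2: The path.} Give the variables $y$ weight one and the variables $z$ weight two. A weighted homogeneous polynomial of weight two has the form $U = U'(y) + U''(z)$, with $U'$ a quadratic form and $U''$ a linear form. Let $\UU$ be the space of those $U$ for which $U(\ell,Q) \in W$. Take $x$ as in Step~1 and put $\zeta = (\ell(x), Q(x))$.

Suppose that $U \in \UU$ has $DU(\zeta) = 0$. Then $U'' = 0$, so $w = U' \circ \ell$ lies in $W$, and $Dw(x) = 0$. Also $Dw(v) = 0$, as $\ell(v) = 0$. By Step~1, $w = 0$, and since $\ell$ is onto, $U = 0$. Thus a basis of $\UU$ has linearly independent derivatives at $\zeta$. We extend it to a smooth coordinate system $\Psi$ that maps a neighborhood of $\zeta$ onto an open ball.

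Let $\Lambda_r(y,z) = (ry, r^2z)$, and define $\zeta^\pm$ by $\Phi(x^\pm) = \Lambda_r \zeta^\pm$. Then
\[
\zeta^\pm = (\ell,Q)(x(\pm\delta)) + O(r).
\]
So $\zeta^\pm \to \zeta$. By \eqref{eq:curve}, each $U \in \UU$ has $U(\zeta^\pm) = \kappa(U)\delta^2 + O(r)$ for a constant $\kappa(U)$ independent of the sign. Set
\[
\eta(\tau) = \Psi^{-1}\bigl((1-\tau)\Psi(\zeta^-) + \tau\Psi(\zeta^+)\bigr), \qquad 0 \le \tau \le 1.
\]
Every $U \in \UU$ is an affine function of $\tau$ along $\eta$. By \eqref{eq:scales} we therefore have, uniformly in $\tau$,
\begin{equation}\label{eq:path}
\eta(\tau) \to \zeta, \qquad U(\eta(\tau)) = (\kappa(U) + o(1))\delta^2 \quad\text{for } U \in \UU.
\end{equation}
The path $\gamma = \Lambda_r\eta$ runs from $\Phi(x^-)$ to $\Phi(x^+)$.

\emph{Step 3: The pieces along the path.} Let $\rho$ be the difference of two pieces of $g$, and let $\rho_j$ be its component of weight $j$. Uniformly in $\tau$,
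\[
\rho(\gamma) = \rho_0 + r\rho_1(\eta) + r^2\rho_2(\eta) + O(r^3).
\]
If $\rho_1 \ne 0$, then $\rho_1(\ell,Q)$ is a nonzero linear form, so it is not in $J$. If $\rho_2 \notin \UU$, then $\rho_2(\ell,Q) \notin J$. For generic $x$ we thus have $\rho_1(\zeta) \ne 0$ in the former case and $\rho_2(\zeta) \ne 0$ in the latter, for all of the finitely many $\rho$.

If $\rho_0 = 0$, $\rho_1 = 0$, $\rho_2 \in \UU$, and $\kappa(\rho_2) = 0$, then $\rho(\gamma) = o(h)$ uniformly, by \eqref{eq:scales} and \eqref{eq:path}. Otherwise, according to which of these four conditions is the first to fail, $\rho(\gamma)$ is uniformly asymptotic to a nonzero constant times $1$, $r$, $r^2$, or $h$. In that case $\rho$ has no zero on $\gamma$ for small $\delta$.

Call two pieces equivalent if their difference is uniformly $o(h)$ on $\gamma$. We have shown that, for small $\delta$, inequivalent pieces agree nowhere on $\gamma$. For each equivalence class, consider the set of $\tau$ such that $g$ agrees at $\gamma(\tau)$ with some piece in the class. These finitely many sets are closed and disjoint, and they cover $[0,1]$. So one of them is all of $[0,1]$. Any piece $\xi$ in that class is within $o(h)$ of $g$ at both ends of $\gamma$. Hence $g \circ \Phi$ is blind, again with $\PP$ the set of all $\xi \circ \Phi$.
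\end{proof}

\subsection{Splines are not compositions}

\begin{theorem}[Orientation splines do not factor]\label{thm:main}
Let $p \ge 3$ and $p(p+1)/2 + 2 \le n \le p(2p-1)$, and let $\LL$ be as in Lemma~\ref{lem:section}. Let $f : \LL \to \R$ be a composition of functions of the following kinds, in any mixture:
\begin{enumerate}[label=\upshape{(\roman*)}, nosep]
\item $C^3$-functions of any number of variables;
\item splines of any number of variables, with walls of degree less than $p/2$;
\item splines of any degree, in fewer than $n$ variables.
\end{enumerate}
Then $f$ is blind. In particular, $f$ does not agree with $\omega_p$ on any neighborhood of the origin in $\LL$.
\end{theorem}

\begin{proof}
Let $g$ be of one of the three kinds. Then $g \circ \Phi$ is blind for every polynomial map $\Phi$. For (ii) and (iii) this is Lemmas~\ref{lem:walls} and \ref{lem:few}. For (i), $g \circ \Phi$ differs on the twins from its quadratic Taylor polynomial at the origin by $O(r^3) = o(h)$.

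Coordinate functions are blind. By induction it remains to show that $g \circ \varphi$ is blind when $\varphi = (\varphi_1,\dots,\varphi_d)$ has blind components, with finite sets $\PP_1,\dots,\PP_d$ say. For generic $x$,
\[
\min_{\Phi \in \PP_1 \times \dots \times \PP_d} \max_\pm \bigl\|\varphi(x^\pm) - \Phi(x^\pm)\bigr\| = o(h).
\]
Since $\varphi(x^\pm) \to \varphi(0)$ and $g$ is Lipschitz near $\varphi(0)$, the same estimate holds with $g \circ \varphi$ and $g \circ \Phi$ in place of $\varphi$ and $\Phi$. Each of the finitely many functions $g \circ \Phi$ is blind, and the union of their finite sets serves for $g \circ \varphi$. The last assertion follows from Lemma~\ref{lem:sees}.
\end{proof}

\begin{corollary}[Hilbert's thirteenth problem for splines]\label{cor:hilbert}
For every $n \ge 8$ there is a spline on $\R^n$, with quadratic pieces, that is not a composition of $C^3$-functions and splines of fewer than $n$ variables.
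\end{corollary}

\begin{proof}
For $p = 3$, Theorem~\ref{thm:main} covers $8 \le n \le 15$. The ranges for consecutive $p$ leave no gap, since $(p+1)(p+2)/2 + 2 \le p(2p-1)$ for $p \ge 3$. So we may take $\omega_p|_\LL$ for a suitable $p$.
\end{proof}

For $8 \le n \le 15$ the example is a cubic spline.

\begin{corollary}[No finite repair]\label{cor:finite}
Let $g_1,\dots,g_N$ be any splines. For all sufficiently large $p$, the spline $\omega_p$ is not a composition of $g_1,\dots,g_N$, $\ReLU$, and $C^3$-functions.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\LL = \MM$ and with $p/2$ larger than the degree of every wall.
\end{proof}

Thus no transformer computes $\omega_p$ even when equipped with the extra modules $g_1,\dots,g_N$. It may use $\ReLU$- or $\SoftMax$-attention, masked or not, and layer normalization with a positive constant under the square root.

Theorem~\ref{thm:main} already shows that the chain \eqref{eq:tower} does not stabilize. To see that it grows at every step, we show that the threshold $p/2$ is attained.

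\begin{theorem}[Every degree is needed]\label{thm:degree}
For every $k \ge 1$ there is a spline of degree $k+1$, with quadratic pieces, that is not a composition of $C^3$-functions and splines with walls of degree at most $k$. In particular, $\CC_k \subsetneq \CC_{k+1}$.
\end{theorem}

\begin{proof}
Let $p = 2k+2$ and $\LL = \MM$. Let $Y'$ consist of the first $p-1$ columns of $Y$, and put
\[
\chi(X) = \lambda(Y'^\tp Y') - \frac{\|X\|^2}{2p}.
\]
Where $\chi > 0$, eigenvalue interlacing gives $\sigma_{p-1}(Y)^2 > \|X\|^2/(2p)$. Also $\lambda(G) \le \sigma_p(Y)\|X\|$ by \eqref{eq:gersh}. So with $C_1 = (2p)^{-(p-1)/2}$,
\begin{equation}\label{eq:lower}
|\det Y| \ge C_1 \lambda(G(X)) \|X\|^{p-2} \qquad\text{wherever } \chi(X) > 0.
\end{equation}

Let $\mu(Y)$ be the list of $2 \times 2$ minors of $Y$. Laplace expansion along successive pairs of columns gives $\det Y = \Delta(\mu(Y))$ for a form $\Delta$ of degree $k+1$. Introduce a new variable for each minor, write $u$ for the list of these variables, and let $e = \|u - \mu(Y)\|_1$. If $e \le \|X\|^2$, then $\|u\|$ and $\|\mu(Y)\|$ are bounded by a constant times $\|X\|^2$. Since $\nabla\Delta$ is homogeneous of degree $k$, there is a constant $C_2$ with
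\begin{equation}\label{eq:upper}
|\Delta(u) - \det Y| \le C_2\, e\, \|X\|^{p-2} \qquad\text{wherever } e \le \|X\|^2.
\end{equation}
Let $A = \max(1, C_2/C_1)$ and define
\[
g(X,u) = \min\bigl(\lambda(G(X)) - Ae,\ \chi(X)\bigr)^+ \sgn \Delta(u).
\]
Where the first factor is nonzero, we have $\chi > 0$ and $Ae < \lambda(G) \le \|X\|^2$. There \eqref{eq:lower} and \eqref{eq:upper} give $|\Delta(u) - \det Y| < |\det Y|$, so $\Delta(u) \ne 0$. Hence $g$ is continuous. It is a spline with quadratic pieces, and its walls are $\Delta$ and polynomials of degree at most two. So it has degree $k+1$.

The function $X \mapsto g(X,\mu(Y))$ agrees with $\omega_p$ on the open cone $\{\chi > \lambda(G)\}$. This cone contains $x_* \in R = \Sigma$, as $\chi(x_*) = 1/p$ and $G(x_*) = 0$. By Lemma~\ref{lem:sees}, the function is not blind. If $g$ were a composition of the kind in the statement, then so would this function be, contradicting Theorem~\ref{thm:main}.
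\end{proof}

The case $k = 3$ answers the question about cubic splines. The case $k=1$ shows that the theorem of \cite{LL} is sharp in the degree of the walls: The Pierce--Birkhoff conjecture already fails when both the pieces and the walls are quadratic.

\subsection{Compositions are piecewise quadratic in the Veronese map}

We finally describe the classes $\CC_k$. The proof uses the standard device of replacing monomials by new variables subject to quadratic relations. This makes every piece linear, but the resulting function is in general continuous only where the relations hold. The work lies in restoring continuity on the whole space without raising the degree of the walls.

\begin{theorem}[Normal form]\label{thm:normal}
For $k \ge 2$ and $f : \R^n \to \R$, the following are equivalent:
\begin{enumerate}[label=\upshape{(\roman*)}, nosep]
\item $f$ is a composition of splines of degree $k$;
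\item $f \in \CC_k$;
\item $f = q \circ v_s$ for some $s$ and some spline $q$ with quadratic pieces and walls of degree at most $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Monomials are compositions of products, so (iii) implies (i), which implies (ii). Assume (ii), and let $\varphi_1,\dots,\varphi_N = f$ be as in Definition~\ref{def:comp}. Define finite sets of polynomials by $\PP_i = \{x_i\}$ for $i \le n$ and
\[
\PP_i = \{ \xi(P_1,\dots,P_d) : \xi \text{ a piece of } g_i,\ P_l \in \PP_{j_l} \} \qquad\text{for } i > n.
\]
Let $s_0 \ge 2$ bound all their degrees. Introduce variables $z = (z_\alpha)$ indexed by the multi-indices with $1 \le |\alpha| \le s_0$, and identify $x$ with the variables having $|\alpha| = 1$. Write $\widehat{P}$ for the affine function of $z$ obtained from a polynomial $P$ by replacing $x^\alpha$ with $z_\alpha$. Put
\[
\varepsilon(z) = \sum_{|\alpha| + |\beta| \le s_0} |z_{\alpha+\beta} - z_\alpha z_\beta|.
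\]
For functions $a,b$ of $z$, write $a \approx b$ if $|a - b| \le C(1+\|z\|)^C \varepsilon(z)$ for some constant $C$ and all $z$. Induction on $|\alpha|$ gives $z_\alpha \approx x^\alpha$, and so $\widehat{P}(z) \approx P(x)$.

\emph{Step 1: Running the composition on $z$.} For each $z$ we select $P_{i,z} \in \PP_i$ as follows. For $i \le n$ there is only one choice. For $i > n$, let
\[
y = \bigl(\widehat{P}_{j_1,z}(z),\dots,\widehat{P}_{j_d,z}(z)\bigr),
\]
let $\xi$ be the piece of $g_i$ on the cell containing $y$, and put $P_{i,z} = \xi(P_{j_1,z},\dots,P_{j_d,z})$. By induction and \eqref{eq:lip},
\[
\varphi_i(x) \approx g_i(y) = \xi(y) \approx P_{i,z}(x) \approx \widehat{P}_{i,z}(z).
\]
Here we use that there are finitely many possible selections and that all arguments are polynomially bounded in $z$. Thus $u(z) = \widehat{P}_{N,z}(z)$ satisfies $u(z) \approx f(x)$. The selections depend only on the signs at $z$ of the polynomials $\pi(\widehat{P}_1,\dots,\widehat{P}_d)$, with $\pi$ a wall of $g_i$ and $P_l \in \PP_{j_l}$. These have degree at most $k$. So $u$ is affine on each cell of a partition with walls of degree at most $k$, although it need not be continuous.

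\emph{Step 2: A piecewise quadratic error bound.} Introduce further variables $z'_\alpha$ and $T$, and put
\[
e = \sum_\alpha |z'_\alpha - Tz_\alpha| + \sum_{|\alpha|+|\beta| \le s_0} |Tz_{\alpha+\beta} - z'_\alpha z_\beta|.
\]
We have $T(z_{\alpha+\beta} - z_\alpha z_\beta) = (Tz_{\alpha+\beta} - z'_\alpha z_\beta) + (z'_\alpha - Tz_\alpha)z_\beta$. So there is a constant $C$ with
\[
|T|\, |f(x) - u(z)| \le C(1+\|z\|)^C e.
\]
Choose $b$ such that $(2+\|z\|^2)^{2^b} \ge C(1+\|z\|)^C$ for all $z$. Introduce variables $T_0,\dots,T_b$, with $T_b = T$, and let
\[
\chi = \min\bigl(T_0 - 2 - \|z\|^2,\ T_1 - T_0^2,\ \dots,\ T_b - T_{b-1}^2\bigr).
\]
Where $\chi > 0$ we have $T \ge (2+\|z\|^2)^{2^b}$. Hence
\begin{equation}\label{eq:err}
|f(x) - u(z)| \le e \qquad\text{wherever } \chi > 0.
\end{equation}

\emph{Step 3: Restoring continuity.} Let $w_1(z) \le \dots \le w_M(z)$ be the numbers $\widehat{P}(z)$, $P \in \PP_N$, in increasing order. Each $w_j$ is a linear spline, and $u(z)$ is always one of these numbers. Define
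\[
q_0 = w_1 + \sum_{j=1}^{M-1} \min(w_{j+1} - w_j - 2e,\ \chi)^+ \cdot \mathbf{1}\{u \ge w_{j+1}\}.
\]
Consider the open set on which the first factor of the $j$th summand is nonzero. There $w_{j+1} - w_j > 2e$, and either $u \le w_j$ or $u \ge w_{j+1}$. By \eqref{eq:err}, the continuous function $f(x) - (w_j + w_{j+1})/2$ is negative in the former case and positive in the latter. So the indicator is locally constant on this set, and $q_0$ is continuous. It is a spline with quadratic pieces and walls of degree at most $\max(k,2) = k$.

\emph{Step 4: Substitution.} Choose $A \ge 2$ such that $(A-1)(2+\|z\|^2) \ge w_M(z) - w_1(z)$ for all $z$. Substitute the following polynomials in $x$:
\[
z_\alpha = x^\alpha, \qquad T_0 = A(2+\|z\|^2), \qquad T_{j+1} = 2T_j^2, \qquad z'_\alpha = T_b z_\alpha.
\]
Then $\varepsilon = e = 0$, so $u = f(x)$. Moreover $\chi \ge w_M - w_1$. The sum defining $q_0$ therefore telescopes to $q_0 = u = f(x)$. The substitution is a linear map applied to $v_s(x)$ for some $s$. Composing $q_0$ with this linear map gives the required $q$.
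\end{proof}

\begin{corollary}[Quadratic Pierce--Birkhoff]
Every spline has the form $q \circ v_s$, where $q$ is a spline with quadratic pieces.
\end{corollary}

\begin{proof}
Every spline lies in $\CC_k$ for some $k \ge 2$.
\end{proof}

\section{Conclusion}

\subsection{Insights}

The degree of a spline combines two numbers that behave very differently under composition. The degree of the pieces can always be reduced to two, by Theorem~\ref{thm:normal}. The degree of the walls cannot in general be reduced even by one, by Theorem~\ref{thm:degree}. An encoder with $t$ layers may have walls of very high degree, up to the bound $3^t$ of \cite[Theorem~3.3]{LLY}, and yet it never leaves the lowest class $\CC_1$.

The orientation spline shows why. Its values on the twins are $\pm h$, whereas a polynomial that changes sign between generic twins is $O(\delta^{p^2})$, which is far smaller. A locally Lipschitz factor cannot amplify so weak a signal. Lemma~\ref{lem:walls} says, in effect, that a wall of degree $k$ can make no use of a sign change much below the scale $h^k$.

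\subsection{Recommendations}

An architecture meant to represent all splines exactly cannot be assembled from smooth operations and finitely many spline modules. It needs either spline modules of unbounded degree and unbounded number of variables, or an operation that is neither smooth nor a spline. Hard attention and unregularized layer normalization are operations of the latter kind, and our results say nothing about them. Nor do they limit uniform approximation on compact sets, for which polynomials already suffice.

Corollary~\ref{cor:hilbert} leaves the dimensions $3 \le n \le 7$ open. By Mah\'e's theorem \cite{Ma}, the compositions of bivariate splines are exactly the max-definable functions. So a trivariate spline that is not a composition of bivariate ones exists if and only if the Pierce--Birkhoff conjecture fails in three variables. For splines, Hilbert's question in its original dimension is thus the three-variable case of the question of Birkhoff and Pierce.

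\end{document}
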